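# Supervised Distributed Computing: The Communication Cost of an Adversarial Majority with Short-Lived Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In supervised distributed computing, a reliable supervisor lets sampled workers execute a task graph and check each other's outputs. Each worker is adversarial with probability $\beta$. Augustine, Hillebrandt, Kumar, Scheideler and Werthmann recently showed that every constant $\beta<1$ can be tolerated. Their workers leave after a few rounds, but every output is transmitted at least logarithmically often. We determine how much of this communication is needed when arbitrary coding is allowed.

Consider a path of $n$ tasks with $B$-bit outputs, black-box execution and verification, and workers that stay for $\tau\le n^{1/4}$ rounds. For every constant $\beta\in(1/2,1)$, the optimal expected communication of the honest workers is
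$$\Theta\left(\frac{nB}{\tau}\cdot\frac{\log n}{\log\log n}\right)\text{ bits.}$$
The lower bound uses an omniscient, computationally unbounded adversary. It covers all randomized adaptive protocols of polynomial size in which the reliable parties receive at most $\sqrt n\,B$ bits, provided that $B$ is at least a sufficiently large polynomial in $n$. The matching protocol takes $O(n)$ rounds and at most $(1+o(1))n$ expected task executions. For constant $\beta<1/2$, the factor $\log n/\log\log n$ can be replaced by $O(\log^* n)$.

## 1 Introduction

A master that hands tasks to untrusted workers usually has to read and check everything they return. Supervised distributed computing [1] removes this bottleneck. The supervisor only schedules, and the outputs travel from worker to worker, where they are verified before use. As a result, the intermediate state of the computation lives entirely on untrusted machines.

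Augustine, Hillebrandt, Kumar, Scheideler and Werthmann [2] showed that this works even if most workers are adversarial. Their solution also asks little of volunteers: on graphs of bounded degree, a worker may leave $O(\log\log n)$ rounds after its assignment. The price is communication. Each task is given to $\Theta(\log n)$ workers, and each of them receives complete outputs.

One may hope that erasure coding removes this overhead, since $\log n$ workers could each hold an $O(1/\log n)$ fraction of an output. We show that this almost succeeds under an honest majority and fails under an adversarial one, where the overhead is exactly of order $\log n/\log\log n$. We first fix the model and review earlier work.

### 1.1 Supervised Computing with Short-Lived Workers

Our task graph is a path of $n$ tasks. An *instance* is a sequence $Y=(y_0,\dots,y_n)$ of $B$-bit strings. The source stores the input $y_0$, and $y_i$ is the output of task $i$, including any certificate. The supervisor, source and target are reliable. In the lower bound we merge them into one *trusted party*.

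#### 1.1.1 Worker Sampling and Adversarial Model

Each sampled worker is adversarial independently with probability $\beta$, where $\beta$ is a known constant. We write $\alpha=1-\beta$. The adversary controls all adversarial workers and is computationally unbounded. It knows the past and present state of the system, but no future random choices.

A protocol has *lifetime* $\tau\ge1$ if a worker sampled in round $t$ leaves at the end of round $t+\tau$. The model of [2] does not limit the lifetime, but on a path its algorithm has $\tau=\Theta(\log\log n)$.

#### 1.1.2 Task Executions

Tasks are accessed through two black boxes:

- $\mathsf{verify}(i,y)$ reports whether $y=y_i$.
- $\mathsf{execute}(i,y)$ returns $y_{i+1}$ if $y=y_i$, and a negative answer otherwise.

A call with argument $(i,y_i)$ is a *hit*. A round consists of one or more synchronous message steps, during which workers may call $\mathsf{verify}$. At the end of the round, each worker may call $\mathsf{execute}$ once, and these calls are simultaneous. The only calls of the reliable parties are the target's calls to $\mathsf{verify}(n,\cdot)$. The computation *succeeds* when one of these is a hit.

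Messages may have any content. In each step, a party decides from whom it accepts a message and up to what length. Other messages are discarded unseen. A message has a header stating its sender, receiver, time and length, and the header counts towards its size. Hence there are fewer than $2^{x+1}$ lists of messages of total size at most $x$. A worker is started by a message from the supervisor. It acts only on its coins, its accepted messages and the answers to its calls.

#### 1.1.3 Efficiency Goals

We measure the number of bits that the honest workers send and accept. On a path, the goals of [2] amount to $O(n)$ workers that each handle $O(1)$ outputs, hence to $O(nB)$ bits. Local encoding and decoding are not charged.

A protocol is *$T$-bounded* if it uses at most $T$ steps, $T$ workers and $T$ calls per party, whatever messages and answers the parties receive. Throughout, $n$ is sufficiently large, logarithms are binary, and hidden constants may depend on $\beta$. We write w.h.p. for a failure probability below any prescribed inverse polynomial in $n$.

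## 2 Related Work

Augustine, Scheideler and Werthmann [1] introduced the paradigm and asked for constant overhead in both computation and communication. They achieved it on paths for $\beta\le1/12$ with a rollback algorithm, whose workers may be needed until the computation ends. The appendix of [2] extends the analysis to $\beta<1/2$ and shows that this particular algorithm takes exponential time for $\beta>1/2$. The main algorithm of [2] handles every constant $\beta<1$ and uses $O(nB\log n\log\log n)$ bits on a path.

Keeping data alive on changing machines is a classical problem. Augustine et al. [3] use committees of logarithmic size to survive churn, and erasure codes to make the storage overhead constant. Regenerating codes [4, 5] let a newcomer obtain its share without downloading the whole file. Pawar, El Rouayheb and Ramchandran [6] bound the capacity of such systems against an omniscient adversary that controls fewer than half of the nodes a reader contacts. Saia and Young [7] send long messages through a robust distributed hash table with constant expected overhead. Short-lived parties also appear in secure computation [8], and Blum et al. [9] prove communication lower bounds for broadcast with a dishonest majority. Our setting combines an adversarial majority with a test that recognizes correct data, but only for a party that holds all of it.

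We borrow several ideas. Letting half of the parties simulate a different input is a standard impossibility argument (e.g., [10]), and forging a past for newcomers is known from proof-of-stake systems [11]. Geometric decay of mutual information was used for noisy circuits by Evans and Schulman [12]. Our guessing argument follows the pebbling reductions of [13, 14]. Our protocols use the product-matrix code of [5], the fingerprints of Hendricks, Ganger and Reiter [15], and the idea of selecting from a decoding list by a hash value [16].

### 2.1 Our Contributions

For $1/2<\beta<1$ and $\tau\le n^{1/4}$, we show that the honest workers must accept $\Omega(nB\log n/(\tau\log\log n))$ bits (Theorem 8). This holds for all $T$-bounded protocols with polynomial $T$ and $B\ge20T$, unless the trusted party accepts more than $\sqrt n\,B$ bits. No restriction is placed on scheduling, coding or the communication pattern. In this regime, the algorithm of [2] is therefore within a factor $O((\log\log n)^3)$ of the best protocol with the same lifetime.

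We match the bound on paths (Theorem 13). Like [2], our protocol needs $1+o(1)$ expected executions per task. It also reduces the expected communication of the source and the target to $O(B)$. Unlike [2], it lets a worker execute up to $\tau$ consecutive tasks and uses $O(\log n)$ message steps in some rounds. Under the assumptions above, the goal of $O(nB)$ bits is thus attainable if and only if $\tau=\Omega(\log n/\log\log n)$.

Finally, $O(nB\log^*n/\tau)$ bits suffice on paths for $\beta<1/2$ (Theorem 14). The lower bound is therefore a cost of the adversarial majority.

## 3 Lower Bound under a Majority of Adversarial Workers

A straw man attack is to stay silent and wait until all holders of an output are adversarial. Coding defeats this attack, because it makes $\log n$ holders as cheap as a constant number.

Our adversary lets half of the workers act on a forged past. A newcomer that cannot afford to verify does not know which half to believe, so it has to carry information about both. If the forgery is repeated every $\tau$ rounds, the useful part of the carried information halves each time. After about $\log\log n$ repetitions, less than one output is left, unless some honest worker has downloaded enough to verify. To prevent this with high probability, a protocol needs $\Omega(\log n)$ large downloads every $O(\tau\log\log n)$ rounds.

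The difficulty is that an adaptive protocol might notice the attack and verify only then. We therefore make the attack look exactly like a normal run.

### 3.1 Adversary Description

Throughout this section, $1/2<\beta<1$, $\tau\le n^{1/4}$, $n\le T\le n^{O(1)}$ and $B\ge20T$. We fix a $T$-bounded protocol with lifetime $\tau$ and let $Y$ be uniformly random. A worker is *light* while it has accepted at most $B/2$ bits, and *heavy* afterwards.

**Observation 1 (Light Workers).** *Change the protocol so that light workers skip their calls and proceed as if the answers were negative. Let the trusted party also proceed as if its answers were negative. Under any adversary, with probability $1-o(1)$, the changed run agrees with the original run until the latter succeeds or ends.*

*Proof.* The runs can differ earlier only if a skipped call of an honest worker would have been a hit. For fixed coins, a light worker has fewer than $2^{B/2+1}$ message histories, and each leads to at most $T$ calls. The coins are independent of $Y$. By a union bound, the probability that any of these calls is a hit is at most $T^{O(1)}2^{-B/2}=o(1)$. ∎

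From now on we consider the changed protocol. Let
$$\eta=2\beta-1,\qquad X=\left\lfloor\frac{B\log n}{32\log(1/\eta)}\right\rfloor,\qquad s=\frac B{50},$$
and let $r=\log\log n+O(1)$ be the least integer with $(X+1)2^{-r}\le s$.

We divide time into *epochs* of $\tau$ rounds and *windows* of $r+1$ epochs. There are at most $T$ windows, the last one padded with idle rounds. Within a window, the epochs are numbered $0,\dots,r$. The workers sampled in epoch $e$ form *generation* $e$. Only this generation survives the end of epoch $e$. We think of the coins as drawn in blocks, one for each epoch and each potential party.

We define the adversary window by window. Suppose its behavior before the current window is fixed. The *record* $R$ of this window consists of $y_0$, the past coins and accepted messages of the trusted party, and two bits for each earlier window. These bits are called *flags* and are specified in Definition 4.

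**Definition 2 (Ideal Run).** For a *route* $c\in\{0,1\}^{r+1}$, the ideal run of the window is the following process.

1. It starts from the real configuration, with all adversarial workers removed. Each newly sampled worker gets an independent uniform *color* in $\{0,1\}$. The workers of generation $e$ and color $b$ form *class* $(e,b)$. All parties follow the protocol.
2. Each class has its own instance, which answers the calls of its members. Both classes of generation 0 use $Y$, as do the workers left over from the previous window. Class $(e+1,b)$ inherits the instance that class $(e,b)$ has at the beginning of epoch $e+1$.
3. A counter $x_b$ sums the bits accepted in this window by workers of color $b$. A counter $x_*$ does the same for the trusted party. The run *stops* after the first step in which $x_0>X$, $x_1>X$ or $x_*>B/100$. No further messages are sent, and the messages of this step are left out of the variables below.
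4. Let $\omega_e$ consist of the trusted party's coins for epoch $e$ and the colors of all potential workers of generation $e$. Let $M_e$ consist of the messages accepted by the trusted party in epoch $e$, the values of $x_0$ and $x_1$ at its end, and the set of limits exceeded so far. The *public state* is $P_e=(R,\omega_0,M_0,\dots,\omega_e,M_e)$.
5. The *state* $\sigma_{e,b}$ of class $(e,b)$ at the end of epoch $e$ consists of its instance and the coins and accepted messages of its members. If $e<r$, the state of class $(e,1-c_e)$ is now *replaced* by a fresh sample from the conditional distribution of $\sigma_{e,1-c_e}$ given $P_e$. We denote the resulting pair of states by $\tilde\sigma_e=(\tilde\sigma_{e,0},\tilde\sigma_{e,1})$.

The distributions in item 5 include the randomness of $Y$ and of the earlier windows. Note that $M_e$ takes at most $2^{B/100+1}\cdot(X+1)^2\cdot8\le2^s$ values.

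**Lemma 3 (Symmetry).** *The distribution of $(P_e,\sigma_{e,0},\sigma_{e,1})$ is the same for all routes. For $e<r$, so is that of $(P_e,\tilde\sigma_e)$, and $\tilde\sigma_{e,0}$ and $\tilde\sigma_{e,1}$ are independent given $P_e$.*

*Proof.* Epoch 0 does not use the route. Suppose the first claim holds for $e$. Whichever class is replaced, the conditional distribution of $\tilde\sigma_e$ given $P_e$ is the product of those of $\sigma_{e,0}$ and $\sigma_{e,1}$. This gives the other claims for $e$. Epoch $e+1$ is determined by $(P_e,\tilde\sigma_e)$ and fresh coins and colors, which gives the first claim for $e+1$. ∎

We can now describe the real adversary. With probability $1/3$ each, it chooses the route $(0,\dots,0)$, the route $(1,\dots,1)$, or a uniformly random route. In the last case we say that it *attacks*.

An honest worker of generation $e$ is given color $c_e$. An adversarial one is given color $c_e$ with probability $(\beta-1/2)/\beta$ and color $1-c_e$ otherwise. Call a worker of generation $e$ *genuine* if its color is $c_e$. Equivalently, every worker has a uniform color and is independently *marked* with probability $2\alpha=1-\eta$, and the honest workers are exactly the marked genuine ones. The ideal run is independent of the marks.

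The adversary lets its workers behave as in the ideal run. It can perform the replacements, because it knows $P_e$ and controls the entire replaced class. All its workers fall silent for the rest of the window once

- the ideal run has stopped, or
- it attacks and an honest worker sampled in this window has become heavy.

Adversarial workers from earlier windows are always silent.

Until one of these two events occurs, the real run equals the ideal run. Indeed, on a constant route all genuine classes have the instance $Y$. In an attack, the honest workers sampled in the window are light and make no calls, so the instance of their class does not matter.

### 3.2 Preliminaries for the Analysis

Let $W$ consist of the coins for epoch $r$ of all potential workers of generation $r$, together with the messages accepted by class $(r,c_r)$ in the ideal run. We call $Z=(P_r,W)$ the *residue* of the window.

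**Definition 4 (Expensive & Erasing Windows).** A window is *expensive* if, during it, the honest workers accept more than $\alpha X$ bits or the trusted party accepts more than $B/100$ bits. It is *erasing* if the adversary attacks, the ideal run does not stop, no marked genuine worker becomes heavy during the window, and the realized values satisfy
$$\Pr[Z\mid Y,R,c]\le2^{B/4}\Pr[Z\mid R,c].\tag{$\star$}$$
The two flags of a window state whether it is expensive and whether it is erasing.

In an erasing window, the real run equals the ideal run. The state of the trusted party and of the remaining honest workers at its end is then determined by $c$, $Z$ and the marks.

**Definition 5 (Levels & Jumps).** A *true call* is a call of an honest worker, of the trusted party, or of an adversarial worker whose class has obtained $Y$ by inheritance without replacement. A true call *reveals* $i$ if it has argument $(i,y_i)$, or if it is $\mathsf{execute}(i-1,y_{i-1})$. Relative to a point in time, the *level* is the highest index revealed since then, or 0 if there is none. A *jump to $i$* is a true call with argument $(i,y_i)$ that is made while the level is below $i$. Simultaneous calls are compared with the level before all of them.

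Apart from jumps, the level grows by at most one per round. The proof rests on the following two lemmas, which we prove in Sections 3.3 and 3.4. Let $\gamma=\alpha/18$ and $\pi=n^{-1/8}/12$.

**Lemma 6 (Expensive or Erasing).** *Conditioned on any value of its record, a window is expensive with probability at least $\gamma$ or erasing with probability at least $\pi$.*

**Lemma 7 (Few Jumps).** *With probability $1-o(1)$, both of the following hold.*

1. *There is no jump relative to the start of the run.*
2. *There is a set $A$ of at most $3\sqrt n$ indices with this property: if the trusted party has accepted at most $\sqrt n\,B$ bits before an erasing window, then all jumps relative to the end of that window lead into $A$.*

In Section 3.5 we combine them to obtain our main theorem.

**Theorem 8.** *Let $1/2<\beta<1$ be constant, $\tau\le n^{1/4}$, $n\le T\le n^{O(1)}$ and $B\ge20T$. For every $T$-bounded protocol with lifetime $\tau$, there are an instance and an adversary such that, with probability $1-o(1)$, the computation does not succeed, or the trusted party accepts more than $\sqrt n\,B$ bits, or the honest workers accept*
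$$\Omega\left(\frac{nB\log n}{\tau\log\log n}\right)\text{ bits.}$$

### 3.3 Existence of Erasing Windows

**Lemma 9 (Halving).** *Condition on any value of $R$, and let $I_c$ denote mutual information in the ideal run with route $c$. For a uniformly random route, $\mathbb E_c\,I_c(Y;Z)\le3s$.*

*Proof.* For $0\le e<r$, let $F_e=(\omega_{e+1},M_{e+1},\dots,\omega_r,M_r,W)$, so that $Z=(P_e,F_e)$. Define
$$J_e=\mathbb E_c\,I_c(\sigma_{e,c_e};F_e\mid P_e),\qquad K_e=\mathbb E_c\,I_c(\tilde\sigma_e;F_e\mid P_e).$$
By Lemma 3, the distribution of $(P_e,\tilde\sigma_e,F_e)$ depends only on $c_{e+1},\dots,c_r$. Moreover, $\sigma_{e,c_e}=\tilde\sigma_{e,c_e}$. Averaging over $c_e$ gives
$$J_e=\tfrac12\,\mathbb E_c\big[I_c(\tilde\sigma_{e,0};F_e\mid P_e)+I_c(\tilde\sigma_{e,1};F_e\mid P_e)\big]\le\tfrac12K_e.$$
The inequality holds because the two states are independent given $P_e$.

Next, let $e\le r-2$. By the chain rule,
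$$I_c(\tilde\sigma_e;F_e\mid P_e)=I_c(\tilde\sigma_e;\omega_{e+1},M_{e+1}\mid P_e)+I_c(\tilde\sigma_e;F_{e+1}\mid P_{e+1}).$$
The first term is at most $s$, since $\omega_{e+1}$ is fresh and $M_{e+1}$ takes at most $2^s$ values. For the second term, note that $F_{e+1}$ is generated from $P_{e+1}$, $\sigma_{e+1,c_{e+1}}$ and fresh randomness, as the other class is replaced. The data processing inequality therefore yields $K_e\le s+J_{e+1}$.

Finally, $F_{r-1}$ consists of fresh coins and colors, $M_r$, and messages of total size at most $X$. Hence $K_{r-1}\le s+X+1$. Solving the recurrence, we get $J_0\le s+(X+1)2^{-r}\le2s$. Since $Y$ is part of $\sigma_{0,c_0}$,
$$\mathbb E_c\,I_c(Y;Z)\le I(Y;\omega_0,M_0)+J_0\le3s.\qquad∎$$

*Proof of Lemma 6.* Condition on $R$. The public state $P_r$ tells whether and why the ideal run stops. By Lemma 3, the probabilities of these events do not depend on the route.

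Suppose first that the run stops with probability at least $1/2$. Then one of the three limits is exceeded with probability at least $1/6$. If it is the limit on $x_*$, a constant route makes the window expensive with probability at least $1/6$, and we are done.

If it is the limit on $x_b$, consider the route $(b,\dots,b)$ and fix an ideal run in which $x_b$ exceeds $X$. All workers of color $b$ are genuine. The fraction $f$ of their bits that is accepted by marked workers has expectation $2\alpha$. Since $f\le1$, we have $2\alpha\le\alpha+\Pr[f>\alpha]$. Thus the window is expensive with probability at least $\frac13\cdot\frac16\cdot\alpha=\gamma$.

Now suppose that the run stops with probability less than $1/2$, and consider an attack. Let
$$\iota=\log\frac{\Pr[Z\mid Y,R,c]}{\Pr[Z\mid R,c]}.$$
By Lemma 9, $\mathbb E[\iota]\le3s$. The negative part of $\iota$ has expectation at most $\max_{0<x\le1}x\log(1/x)<1$. So its positive part has expectation at most $3s+1\le B/16$. By Markov's inequality, $(\star)$ fails with probability at most $1/4$.

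Hence, with probability at least $1/4$, the ideal run does not stop and satisfies $(\star)$. In such a run the genuine workers accept at most $2X$ bits, so at most $4X/B$ of them become heavy. All of these are unmarked with probability at least $\eta^{4X/B}\ge n^{-1/8}$. The window is therefore erasing with probability at least $\frac13\cdot\frac14\cdot n^{-1/8}=\pi$. ∎

### 3.4 Progress after an Erasing Window

An erasing window does not destroy what the trusted party has stored earlier. We show that this is essentially all that survives.

*Proof of Lemma 7.* The run, including the adversary, depends on $Y$ only through $y_0$, the answers to true calls, and the flags. There are at most $2T$ flags and at most $2T^2$ true calls. Let $Q=2T^2\,4^T\le2T^2\,2^{B/10}$.

Given a configuration and $y_{<i}=(y_0,\dots,y_{i-1})$, a *guesser* for $y_i$ works as follows. It guesses the missing flags uniformly and simulates the rest of the run. It gives a negative answer to every true call that could reveal an index of at least $i$, and answers the other true calls from $y_{<i}$. It then picks a uniform number up to $2T^2$ and outputs the string in the true call with that number. If the simulation becomes undefined, it outputs nothing.

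With the correct flags, the simulation is faithful until an index of at least $i$ is revealed. So the probability of a jump to $i$ is at most $Q$ times the probability that the guesser outputs $y_i$.

Starting from the initial configuration, the guesser is independent of $y_i$. A jump relative to the start therefore has probability at most $nQ2^{-B}=o(1)$. This proves the first claim.

For the second claim, consider window $w$ with record $R_w$. Let $G(\cdot\mid R_w,c,z,y_{<i})$ be the output distribution of the guesser that draws the marks itself and starts from the configuration given by $c$, the residue $z$ and these marks. Define
$$q_{w,i}(y\mid R_w,y_{<i})=\mathbb E_c\sum_z\Pr[Z=z\mid R_w,c]\;G(y\mid R_w,c,z,y_{<i}),$$
where $c$ is uniform. These values sum to at most 1 over $y$. The marks and all later randomness are independent of $(Y,R_w,c,Z)$. Summing only over the residues that satisfy $(\star)$, we obtain
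$$\Pr[w\text{ is erasing and is followed by a jump to }i\mid Y,R_w]\le Q\,2^{B/4}\,q_{w,i}(y_i\mid R_w,y_{<i}),$$
where the jump is relative to the end of $w$.

Say that $R_w$ *predicts* $i$ if $q_{w,i}(y_i\mid R_w,y_{<i})>2^{-B/2}$. Except with probability $nTQ2^{-B/4}=o(1)$, every jump relative to an erasing window leads to an index that its record predicts. Let $A$ be the set of indices predicted by the records of those windows before which the trusted party has accepted at most $\sqrt n\,B$ bits.

It remains to bound $|A|$. Fix $y_0$ and all coins of the trusted party. The strings $y_1,\dots,y_n$ are still independent and uniform. All records in question are determined by one *description*, which consists of a list of messages of size at most $\sqrt n\,B$ and the flags. There are at most $2^{\sqrt nB+2T+1}$ descriptions.

For a fixed description and fixed $y_{<i}$, at most $T2^{B/2}$ values of $y_i$ make $i$ predicted. So a fixed description predicts at least $a=\lceil3\sqrt n\rceil$ indices with probability at most
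$$(nT2^{-B/2})^a\le2^{-1.2\sqrt nB}.$$
A union bound over the descriptions completes the proof. ∎

### 3.5 Communication Bound

*Proof of Theorem 8.* Let $\ell=(r+1)\tau$ be the length of a window, $H=\lfloor\sqrt n/8\rfloor$ and $N=\lfloor H/\ell\rfloor-1$. Then $N=\Omega(n^{1/4}/\log\log n)$.

We first show that, with probability $1-o(1)$, any $N$ consecutive windows contain an erasing window or at least $\gamma N/4$ expensive ones. Give a window weight 0 if it is erasing, weight $1-\pi$ if it is expensive but not erasing, and weight 1 otherwise. The record of a window determines all earlier weights. By Lemma 6, the expected weight given the record is at most $1-\gamma\pi$. Hence the product of $N$ consecutive weights has expectation at most $e^{-\gamma\pi N}$. If these windows violate the claim, the product is at least $(1-\pi)^{\gamma N/4}\ge e^{-\gamma\pi N/2}$. By Markov's inequality and a union bound, the claim fails with probability at most $Te^{-\gamma\pi N/2}=o(1)$.

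Now consider a run that satisfies this claim and the conclusions of Observation 1 and Lemma 7. Suppose the computation succeeds, and the trusted party has accepted at most $\sqrt n\,B$ bits by then. There is no jump relative to the start. So the indices $1,\dots,n$ are first revealed at the ends of distinct rounds $t_1<\dots<t_n$, all before the success.

Call $i$ *free* if $[i-H,i]$ contains no element of $A\cup\{0\}$. At most $(3\sqrt n+1)(H+1)\le n/2$ indices are not free. If $i$ is free, then $t_i\ge i>H$, and no erasing window ends in the rounds $t_i-H,\dots,t_i-1$. Otherwise, the level relative to that window would equal $i$ at most $H$ rounds later. This requires $i\le H$ or a jump into $[i-H,i]$, and both are impossible.

Taking every $H$-th free index, we obtain at least $n/(2H)$ disjoint intervals of $H$ rounds. Each contains $N$ consecutive windows, none of which is erasing. The number of expensive windows before the success is thus at least
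$$\frac n{2H}\cdot\frac{\gamma N}4=\Omega(n/\ell).$$
At most $100\sqrt n=o(n/\ell)$ of them are expensive because of the trusted party. In each of the others, the honest workers accept more than $\alpha X=\Omega(B\log n)$ bits. As $\ell=O(\tau\log\log n)$, this proves the statement for a random instance. By averaging, it holds for some fixed instance. ∎

## 4 Matching the Lower Bound

The proof suggests a protocol: keep a checkpoint in coded form, let the number of candidates for it multiply for $\Theta(\log\log n)$ epochs, and then remove the false ones by verification. Done naively, this gains nothing, because $\log n$ verifiers would each download every candidate. We avoid this by letting a worker stop handling candidates once it holds the value it was waiting for. A schedule with slack ensures that this value is almost always present.

### 4.1 Algorithm Description

The parameters of Section 3 are no longer needed. Assume $B\ge\log^4n$. For a sufficiently large constant $C$, let
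$$m=\lceil C\log n\rceil,\quad h=\alpha m/4,\quad L=\lceil8/\alpha\rceil,\quad\kappa=\lfloor m/L^2\rfloor,$$
$$k=\lceil m^{1/3}\rceil,\quad J=\lceil m^{3/4}\rceil,\quad r=3\lceil(\log_Lm)/24\rceil,\quad g=\lfloor\alpha r/12\rfloor.$$

In the first round of each epoch of $\tau$ rounds, the supervisor samples a *committee* of $m$ workers. The previous committee is still present in this round. A committee is *sound* if it has at least $2h$ honest members. Let $z_j=y_{\min\{j\tau,n\}}$, and call $j$ the *label* of $z_j$. A worker that knows $z_j$ can compute $z_{j+1}$ in one epoch, which we call executing a *block*.

**Shares.** Let $\mathbb F$ be a field whose size is a power of two in $\Theta(Bn^C)$. We identify the members of a committee with $m$ distinct elements of $\mathbb F$. A $B$-bit value is encoded as the coefficients of a symmetric bivariate polynomial $f$, of degree less than $\kappa$ in each variable. The coefficients lie in $\mathbb F^d$, with $d$ as small as possible. The *share* of member $i$ is $f(i,\cdot)$. It has $O(B/m)$ bits, and a single value $f(i,i')$ has $O(B/m^2)$ bits, headers included.

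To *decode* a word of length $m$ means to list all polynomials of degree less than $\kappa$ that agree with it in at least $h$ positions. The symbols may lie in any vector space over $\mathbb F$, so they may be shares. The list has fewer than $L$ entries, since $L$ entries would cover at least $Lh-\binom L2\kappa>m$ positions.

The supervisor maintains a set of *names*, each with a label. A member holds at most one alleged share per name. A committee *stores* $z_j$ if at least $h$ honest members hold their share of $z_j$ under a common name with label $j$. It *fully stores* $z_j$ if all honest members do.

**Handover.** Each new committee takes over from the old one by the following steps, performed for every name.

1. Old member $i$ evaluates its share at $i'$ and sends the result to new member $i'$. Each new member decodes the word it received.
2. The supervisor then announces a random $\rho\in\mathbb F$. It defines the *fingerprint* $\phi(a)=\sum_{t<d}a_t\rho^t$ of $a\in\mathbb F^d$, which we apply to polynomials coefficientwise.
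3. The old members report the fingerprints of their shares. The supervisor decodes the reports. It replaces the name by one new name, with the same label, for each resulting bivariate polynomial $F$.
4. For each such $F$, new member $i'$ is told $F(\cdot,i')$. Under the new name it keeps an entry of its list with this fingerprint, if there is one.

**Refresh.** A refresh has a *goal* label $j^*$. The labels in $[j^*-Jg,j^*]$ are *admissible*. Initially, all members are *open*. There are $m$ turns. In each turn, the supervisor picks a *leader* uniformly among the members that have not yet led, and the following steps take place.

1. Every open member sends all its shares to the leader. Every other member sends only its share of $z_{j^*}$, under a special name with label $j^*$.
2. If the leader is open, it accepts these messages, decodes each name, verifies the candidates and keeps the correct ones. If $z_{j^*}$ is among them, it sends this value to all members, including itself. A leader that is not open accepts and sends nothing.
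3. Every open member accepts one string from the leader. If the string verifies as $z_{j^*}$, the member ceases to be open.

Afterwards, the names are replaced by one name per admissible label. Under label $j$, each member that knows $z_j$ keeps its share of $z_j$.

**Runners.** The first $k$ members of each committee are *runners*. We group the epochs into *periods* of $r$ epochs, and period $p\ge1$ has the goal $pg$. Within a period, each runner sends its labeled value to all runners of the next committee. Each of those keeps the correct value with the highest label not exceeding $pg$.

A runner whose label is below $pg$ executes a block if it is *active*. In the first third of a period, only the first runner is active. In the second third the first $r$ runners are, and in the last third all $k$ are.

After period $p$, the next committee is sampled and the handover takes place. Each old runner with a label in $[pg-Jg,pg]$ then *deposits* its value: the supervisor creates a name with the label that the runner claims, and the runner sends every new member its share. The new committee performs a refresh with goal $pg$. Each of its runners continues with the known value of highest label.

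To start, the source deposits $z_0$ with the first committee, which performs a refresh with goal 0. There are $p^*=\lceil n/(\tau g)\rceil+J$ periods. After the last refresh, the target asks the members for $y_n$ one at a time until it receives the correct value.

### 4.2 Correctness and Work Bound

The number of names never exceeds $(Jg+1)L^r+k=O(m^{7/8}r)$, which is at most $m$.

**Lemma 10 (Handover).** *A handover costs $O(B)$ bits per name. If the old committee stores $z_j$, the new one fully stores it, except with probability $mLd/|\mathbb F|$.*

*Proof.* Step 1 sends $m^2$ values of $O(B/m^2)$ bits. The other steps send $O(m^2\log(nB))=O(B)$ bits.

Let $f$ encode $z_j$. Since at least $h$ honest members hold their shares, the list of new member $i'$ contains $f(\cdot,i')=f(i',\cdot)$. By linearity, the list of the supervisor contains $\phi(f)$. The lists of the members are fixed before $\rho$ is drawn. Two distinct polynomials have the same fingerprint for fewer than $d$ values of $\rho$. A union bound over the members and their list entries proves the claim. ∎

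**Lemma 11 (Refresh).** *A refresh costs $O(m^2B)$ bits. Suppose the committee is sound and fully stores $z_j$ for an admissible $j$. Then afterwards every honest member knows $z_j$ or $z_{j^*}$, and the committee stores $z_j$ or $z_{j^*}$. If moreover $j=j^*$, the expected cost for the honest members is $O(mB)$.*

*Proof.* In each turn, at least $h$ honest members are open or at least $h$ are not. So an open honest leader obtains $z_j$ or $z_{j^*}$, and every member leads once. If at least $h$ honest members are not open at the end, the committee stores $z_{j^*}$. Otherwise, at least $h$ honest members were open throughout. Each of them obtained $z_j$ in its own turn, so the committee stores $z_j$.

Let $u_t$ be the number of open honest members at the beginning of turn $t$. The turn costs the honest members $O((u_t+1)B)$ bits, plus $O(mB)$ if the leader is honest and open. This gives the worst-case bound.

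If $j=j^*$, no honest member remains open after the first turn with an open honest leader. So there is at most one such turn. Until it occurs, no open honest member has led. Given the past, turn $t$ is therefore that turn with probability at least $u_t/m$. It follows that $\mathbb E[\sum_tu_t]\le m$, and the expected cost is $O(mB)$. ∎

Call a period *good* if each of its $r$ committees has an honest runner. Define the *lag* by $D_0=0$ and
$$D_p=\begin{cases}\max\{D_{p-1}-1,0\}&\text{if period }p\text{ is good,}\\D_{p-1}+1&\text{otherwise.}\end{cases}$$

**Lemma 12 (Lag).** *For $j\ge1$, we have $\Pr[D_p\ge j]\le e^{-\Omega(kj)}$. Moreover, w.h.p., all committees are sound, and for all $p\le p^*$ we have $D_p\le J$ and the refresh with goal $pg$ begins with a fully stored value whose label lies in $[(p-D_p)g,pg]$.*

*Proof.* The periods fail to be good independently, each with probability $q\le r\beta^k$. If $D_p\ge j$, go back to the last time the lag was 0. This shows that, for some $u\ge j$, at least half of the last $u$ periods were not good. The probability of this is at most $\sum_{u\ge j}2^uq^{u/2}=e^{-\Omega(kj)}$.

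Since $kJ\ge m^{13/12}$, all lags are at most $J$, w.h.p. By Chernoff bounds and Lemma 10, w.h.p. all committees are sound and no handover loses a stored value. We assume these events and use induction on $p$. The deposit of the source settles $p=0$.

By Lemma 11, the first committee of period $p$ stores a value with label at least $(p-1-D_{p-1})g$, and each of its honest runners knows such a value. If the period is not good, this bound equals $(p-D_p)g$, and the handovers preserve the stored value.

If the period is good, the highest label among the honest runners never decreases. In each epoch of the last third, it increases unless it has reached $pg$. As $r/3\ge2g$, it ends at no less than
$$\min\{pg,\,(p+1-D_{p-1})g\}=(p-D_p)g.$$
An honest runner deposits this value. ∎

**Theorem 13.** *Let $\beta<1$ be constant, $\tau\le n^{1/4}$ and $B\ge\log^4n$. The protocol above has lifetime $\tau$, is $O(n\log n)$-bounded, takes $O(n)$ rounds and succeeds w.h.p. Under any adversary, the following bounds hold in expectation.*

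- *The honest workers send and accept $O(nB\log n/(\tau\log\log n))$ bits.*
- *The honest workers execute at most $(1+o(1))n$ tasks.*
- *The source and the target communicate $O(B)$ bits, and the supervisor communicates $O(n\log^4(nB))$ bits.*

*Proof.* By Lemmas 11 and 12, w.h.p. every honest member of the last committee knows a value with label at least $(p^*-J)g\ge n/\tau$. This value is $y_n$. The target asks $O(1)$ members in expectation, and the source makes one deposit. There are $p^*r=O(n/\tau)$ epochs. Each uses $m$ workers, $O(m+\tau)$ steps and calls per party, and $O(m^3\log(nB))$ bits of the supervisor.

In one period, the handovers cost $O(m^{7/8}r^2B)$ bits and the runners cost $O(rk^2B)$ bits. Both are in $O(mB)$. By Lemma 12, with probability at least $1-1/m$, the committee of a refresh is sound and fully stores the goal. By Lemma 11, a refresh therefore costs $O(mB)$ bits in expectation. The total is $O(p^*mB)$, which is the claimed bound because $g=\Theta(\log\log n)$.

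It remains to count executions. Except with probability $e^{-\Omega(k)}$, period $p$ is good and its honest runners start with $z_{(p-1)g}$. The exception contributes $o(1)$ blocks in expectation, as a period has at most $rk$ block executions.

Outside the exception, every honest runner starts an epoch with a label at least as high as that of every honest runner of the previous epoch. So at most $g$ blocks are executed in the first third. Also, the goal is reached after $g$ epochs with an active honest runner, and nothing is executed afterwards.

The second third contributes at most $r^2$ blocks, and only if fewer than $g$ of the $r/3$ active runners of the first third are honest. This has probability $e^{-\Omega(r)}$. The last third contributes at most $rk=e^{O(r)}$ blocks, and only if at least $r/6$ epochs of the second third have no active honest runner. This has probability at most $2^r\beta^{r^2/6}$.

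Hence a period has at most $g+o(1)$ block executions in expectation. The expected number of task executions is at most $\tau p^*(g+o(1))=(1+o(1))n$. ∎

For $B\ge n^2$, this protocol meets the assumptions of Theorem 8, and its reliable parties accept fewer than $\sqrt n\,B$ bits. The two bounds therefore match.

## 5 Conclusion

For paths with large outputs and black-box verification, we determined the communication needed against an omniscient adversarial majority, up to a constant factor and for every lifetime up to $n^{1/4}$. With workers as short-lived as those of [2], no scheduling strategy and no code avoids an almost logarithmic overhead.

Several questions remain. Our protocols are for paths, and we do not know whether wide task graphs cost more. We also leave open the case $\beta=1/2$ and whether the factor $\log^*n$ is needed below it. Finally, our adversary forges states that agree with everything the supervisor has seen. Collision-resistant hashing would prevent this step, so the cost against a computationally bounded adversary may be lower.

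## A Improved Bound for an Honest Majority

With an honest majority, decoding is unique, so false candidates never arise.

**Theorem 14.** *Let $\beta<1/2$ be constant, $\tau\le n^{1/4}$ and $B\ge\log^4n$. There is a protocol with lifetime $\tau$ that succeeds on the path within $O(n)$ rounds, w.h.p. The honest workers send and accept $O(nB\log^*n/\tau)$ bits, and the reliable parties communicate $O(B\log n)+n\log^{O(1)}(nB)$ bits.*

*Proof.* Write $\alpha=1/2+2\theta$. Call a committee of size $m$ *sound* if it has at least $(1/2+\theta)m$ honest members. We use the shares of Section 4.1 with $\kappa=\lfloor\theta m\rfloor$. At most one polynomial of degree less than $\kappa$ agrees with a word in $(1/2+\theta)m$ positions. A sound committee that fully stores a value can thus hand it over by step 1 alone. It can also deliver the value to any one worker by sending its shares. Either operation costs $O(B)$ bits.

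Fix a constant $a\ge1$. For $N\ge2$, we define a procedure $\mathcal P(N)$ that lasts $E(N)\le2N$ epochs and uses committees of size $m=\lceil C\log N\rceil$. Its last committee is sampled in the round after its last epoch. Suppose the honest members of its first committee know the input of a sequence of at most $N$ blocks. Then, with probability at least $1-N^{-a}$, the last committee is sound and its honest members know the output. We first choose $C$ and then a constant $N_0$ sufficiently large. By Chernoff bounds, all of the at most $2N+1$ committees of size $m$ are sound with probability at least $1-N^{-a}/2$.

For $N\le N_0$, every member executes the next block and sends the result to the entire next committee. Here $E(N)=N$.

For $N>N_0$, let $N'=m^3$. The committees store a checkpoint, initially the input, and make $M=\lceil(1+2/m)N/N'\rceil$ *attempts*. In an attempt, the checkpoint is delivered to the first committee of $\mathcal P(N')$, which is run on the next $N'$ blocks, or on all remaining blocks if there are fewer. Its last committee sends the result to every member of the current committee of size $m$. These members report whether they received a correct value. If more than half say so, all members exchange their values, and the correct one becomes the new checkpoint. After the last attempt, the committee delivers the checkpoint to its own members.

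Suppose all committees of size $m$ are sound. A majority of positive reports includes an honest one, so the checkpoint is never lost. The checkpoint advances whenever $\mathcal P(N')$ succeeds. Given the past, a correctly started attempt fails with probability at most $1/m^3$, and the procedure tolerates $N/m^4$ failures. As $M\le2N/m^3$, a Chernoff bound shows that more failures have probability at most $2^{-N/m^4}\le N^{-a}/2$.

For the duration, $E(N)=M\cdot E(N')$ gives
$$E(N)/N\le(1+3/m)\,E(N')/N'.$$
Above $N_0$, the committee sizes are large and at least halve from one recursion level to the next. Hence $N\le E(N)\le2N$.

The recursion has depth $O(\log^*N)$. Each level spends $O(B)$ bits per epoch on handovers. It also spends $O(m^2B)$ bits per attempt, and an attempt lasts at least $m^3$ epochs. The base level spends $O(B)$ bits per epoch as well. So $\mathcal P(N)$ costs $O(NB\log^*N)$ bits.

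Finally, we run $\mathcal P(\lceil n/\tau\rceil)$. The source sends $y_0$ to the first committee, and the last committee sends $y_n$ to the target. Since $n/\tau\ge n^{3/4}$ and $a$ is arbitrary, the protocol succeeds w.h.p. ∎
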